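# The Smoothing Path of Nonsmooth Sparsity Constrained Optimization: Worst-Case Length and Tight Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing methods for nonsmooth sparsity constrained optimization replace the loss by its Moreau envelope and drive the smoothing parameter $\mu$ to zero. We ask how many times the globally optimal support changes on the way. In the worst case, each of the $\binom ns$ supports becomes the unique optimum during a single halving of $\mu$, already for $\ell_1$ or $\ell_\infty$ regression with two observations. Our main result is that a Gaussian perturbation of size $\sigma$ of the design matrix reduces the expected number of changes, down to accuracy $\epsilon$, to $\mathcal O(\sqrt s\,\sigma^{-1}\ln(1/\epsilon))$ on normalized data. The bound holds for every convex Lipschitz loss and depends on neither the number of variables nor the number of observations. For small $\sigma$ it is attained up to an absolute constant. The proof rests on a new isolation theorem for supports, which also gives a certified method for tracing the path.

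## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(Ax-b),\quad s.t.\ \|x\|_0\le s, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $f$ is smooth and strongly convex on sparse vectors, and $h$ is convex and possibly nonsmooth. Sparse robust regression, quantile regression and support vector machines have this form. Penalty decomposition (Lu & Zhang, 2013) and the smoothing proximal gradient methods of Yuan (2024) approach it through

$$\min_{\|x\|_0\le s,\ y}\ \mathcal J(x,y;\mu)\triangleq f(x)+h(y)+\tfrac1{2\mu}\|Ax-b-y\|^2. \tag{2}$$

They decrease $\mu$ and use each solution to start the next problem. This presumes that nearby values of $\mu$ favor the same variables. We call the map from $\mu$ to the optimal support of (2) the *smoothing path*, and ask: **how many times does it change?**

**Table 1.** Number of pieces of parametric solution paths. Here $\sigma$ is the size of a Gaussian perturbation of normalized data.

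| Path | Worst case | After perturbation |
|---|---|---|
| Lasso (Mairal & Yu, 2012; Li & Singer, 2018) | $(3^n+1)/2$ | $\mathrm{poly}(m,n,1/\sigma)$ |
| Linear 0/1 programs (Carstensen, 1983; Beier et al., 2007) | exponential | $\mathcal O(n^2/\sigma)$ |
| Smoothing path [this paper] | at least $\binom ns$ | $\Theta(\sqrt s\,\sigma^{-1}\ln(1/\epsilon))$ $^a$ |

*Note a:* worst case over 1-Lipschitz losses, for small $\sigma$. See Theorems 4.2 and 4.3.

One line of earlier work concerns convex problems. Madsen & Nielsen (1993) follow the Huber smoothing of unconstrained $\ell_1$ regression. The regularization paths of support vector machines (Gärtner et al., 2012) and of the Lasso (Mairal & Yu, 2012) can be exponentially long. In the perturbation model of Spielman & Teng (2004), the Lasso path has polynomial length (Li & Singer, 2018). These paths are continuous, whereas the minimizer of (2) jumps.

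A second line concerns discrete problems. The isolation lemma (Mulmuley et al., 1987) and the winner gap (Beier & Vöcking, 2006) show that random linear weights separate the best solution from the second best. Related arguments bound the number of Pareto optima (Beier et al., 2007). In sparse regression, the path in an $\ell_0$ penalty is short because it is indexed by cardinality (Soussen et al., 2015). That argument is unavailable when the cardinality is fixed.

Three gaps therefore remain. ***(i)*** Yuan (2024) controls how the objective value varies with $\mu$, but not how the minimizer varies. ***(ii)*** Classical isolation needs an objective that is linear in the random data, while the value of a support in (2) is nonlinear in $A$. ***(iii)*** The earlier bounds in Table 1 grow polynomially with $n$. To our knowledge, the length of the smoothing path has not been studied.

**Contributions.** ***(i)*** We prove an isolation theorem for the optimal support under perturbation of $A$, valid for every closed convex loss (Section 3). ***(ii)*** We show that the path can visit all supports, and we determine its smoothed complexity up to an absolute constant (Section 4). ***(iii)*** We give a certified tracing algorithm (Section 2) and apply the bound to the Gaussian regression model used in the experiments of Yuan (2024) (Section 5).

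**Notations.** The columns of $A$ are $a_1,\dots,a_n$, and $A_S$ collects those indexed by $S$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $h^*$ for the conjugate of $h$, and $h_\mu(u)\triangleq\min_y h(y)+\frac1{2\mu}\|u-y\|^2$ for its Moreau envelope. Unspecified constants $C,C_0,c_*$ are positive and absolute.

## 2. The Smoothing Path

We work under two assumptions.

**Assumption 2.1.** The function $h$ is proper, closed and convex. The function $f$ is differentiable, and there are $0<V\le M$ such that for all $s$-sparse $x,x'$,
$$\tfrac V2\|x'-x\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac M2\|x'-x\|^2.$$

**Assumption 2.2.** We have $n\ge4s$ and $A=\bar A+\sigma G$. The matrix $G$ has independent standard normal entries and is independent of $(\bar A,b)$. The functions $f,h$ are deterministic, and $\alpha^2\triangleq\mathbb E\max_i\|a_i\|^2<\infty$.

**Remarks.** ***(i)*** The pair $(\bar A,b)$ may be adversarial, and no restricted isometry condition is imposed. ***(ii)*** We call the data *normalized* if the columns of $\bar A$ have norm at most 1, $M\le1$, and $\sigma^2(m+\ln n)\le1$. Jensen's inequality applied to $e^{\|g\|^2/4}$ shows that the columns of $G$ satisfy $\mathbb E\max_i\|g_i\|^2\le2m+4\ln n$. Hence normalized data have $\alpha^2\le10$.

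For $|S|\le s$, let $\psi_S(\mu)$ be the minimum of $\mathcal J(\cdot,\cdot;\mu)$ over pairs with $\mathrm{supp}(x)\subseteq S$. It is attained at a unique pair $(x^S,y^S)$, with residual $z^S\triangleq Ax^S-b-y^S$. It is concave in $1/\mu$, and therefore continuous. Put
$$v(\mu)\triangleq\min_{|S|=s}\psi_S(\mu).$$
Let $S(\mu)$ be a minimizing set. Its *violation* and *gap* are
$$r(\mu)\triangleq\|z^{S(\mu)}\|,\qquad \Delta(\mu)\triangleq\min_{|S|=s,\ S\ne S(\mu)}\psi_S(\mu)-v(\mu).$$

**Definition 2.3.** (Number of Changes) Fix an interval $[\underline\mu,\bar\mu]\subset(0,\infty)$ and a tolerance $\epsilon\ge0$. Call $\mu$ *regular* if $\Delta(\mu)>0$ and $r(\mu)>\epsilon$. Then $\mathcal C_\epsilon$ is the supremum of all $k$ such that the interval contains regular points $\nu_0<\dots<\nu_k$ with $S(\nu_{j-1})\ne S(\nu_j)$ for every $j$. It is zero if there are no regular points.

**Remarks.** ***(i)*** If regular points are dense and $\mathcal C_\epsilon<\infty$, the interval splits into $\mathcal C_\epsilon+1$ pieces, each with one optimal support. ***(ii)*** The tolerance is the usual stopping rule of a penalty method. If $h$ is $L_h$-Lipschitz, a minimizer of (2) satisfies $F(x)\le v(\mu)+L_hr(\mu)$. So it solves (1) to accuracy $L_h\epsilon$ once $r(\mu)\le\epsilon$.

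We call a cell $[\mu',\mu]$ *settled* if $r(\mu)\le\epsilon$ or

$$\Delta(\mu)>\tfrac12\big(\tfrac1{\mu'}-\tfrac1\mu\big)\big(r(\mu)^2-r(\mu')^2\big). \tag{3}$$

Algorithm 1 refines the unsettled cells. Like the method of Eisner & Severance (1976) for linear objectives, it uses a fixed-parameter solver as a black box.

> **Algorithm 1: Certified Tracing of the Smoothing Path**
>
> Input: an interval $[\underline\mu,\bar\mu]$, a tolerance $\epsilon$, and a depth $d$.
>
> Split the interval into $\lceil\ln(\bar\mu/\underline\mu)\rceil$ active cells of equal logarithmic length.
>
> For $j=0,\dots,d$ and each active cell $[\mu',\mu]$:
>
> (S1) Evaluate $S(\cdot)$, $r(\cdot)$ and $\Delta(\cdot)$ at any new endpoint.
>
> (S2) If $r(\mu)\le\epsilon$, retire the cell. Otherwise, if (3) holds, label the cell with $S(\mu)$ and retire it.
>
> (S3) If the cell is still active and $j<d$, split it at $\sqrt{\mu\mu'}$.

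One evaluation takes $s+1$ exact solves of (2): one with all variables, and one with each index of $S(\mu)$ removed. These solves are NP-hard in general, and we only count them.

## 3. Smooth and Optimality Analysis

This section first describes how the violation varies with $\mu$, and then shows that near ties between supports are rare.

### 3.1. Smooth Analysis

The following two lemmas are deterministic.

**Lemma 3.1.** (Proof in Appendix B.1)

**(a)** If $\nu<\mu$, then for any choice of minimizing sets, $r(\nu)\le r(\mu)$ and $v(\nu)\ge v(\mu)+\frac12(\frac1\nu-\frac1\mu)r(\nu)^2$.

**(b)** Suppose that (3) holds and that all minimizers at $\mu'$ have the same violation. Then $S(\mu)$ is the unique minimizing set throughout $[\mu',\mu]$.

**Lemma 3.2.** (Proof in Appendix B.2)

**(a)** If $h$ is $L_h$-Lipschitz, then $r(\mu)\le L_h\mu$.

**(b)** If $f=\frac\lambda2\|\cdot\|^2$, then either $r\equiv0$, or $r>0$ everywhere and
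$$\ln\frac{r(\bar\mu)}{r(\underline\mu)}\le\ln\frac{\bar\mu}{\underline\mu}+2\ln\Big(2+\frac{s\max_i\|a_i\|^2}{\lambda\underline\mu}\Big).$$

### 3.2. Optimality Analysis

Define $\Gamma_\mu\triangleq(\alpha^2+\mu M)/\sigma^2$. Note that $\Gamma_\mu\ge m\ge1$.

**Theorem 3.3.** (Proof in Appendix B.3) ***Isolation of the Optimal Support.*** Under Assumptions 2.1 and 2.2, fix $\mu>0$.

**(a)** Almost surely, either every minimizer of (2) has zero violation, or $\Delta(\mu)>0$.

**(b)** For every $\delta>0$,
$$\mathbb P\big[\,0<\Delta(\mu)\le v(e^{-\delta}\mu)-v(\mu)\,\big]\le C_0\,s\,\Gamma_\mu\,\delta .$$

**Remarks.** ***(i)*** The gap is measured against the change in the optimal value. This is why neither $L_h$, $V$ nor $b$ appears. ***(ii)*** Given the other columns, column $a$ is strictly preferred exactly when $N(a)^2>\|a\|^2+\mu M$, where $N$ is a supremum of absolute values of affine functions. We bound the probability of barely satisfying this inequality by a multiple of the probability of satisfying it. At most $s$ columns satisfy it, so the sum over columns costs a factor $s$ rather than $n$.

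## 4. Complexity Analysis

### 4.1. Worst-Case Complexity

Without perturbation, the path can visit every support.

**Theorem 4.1.** (Proof in Appendix C.1) ***All Supports in One Halving.*** Let $1\le s<n$ and $f=\frac12\|\cdot\|^2$, and let $h$ be $\|\cdot\|_1$ or $\|\cdot\|_\infty$. There are $b\in\mathbb R^2$ and $A\in\mathbb R^{2\times n}$, with columns of norm at most 1, such that every set of size $s$ is the unique minimizing set for some $\mu\in(\frac12,1)$.

### 4.2. Smoothed Complexity

The next two theorems are our main results.

**Theorem 4.2.** (Proof in Appendix C.2) ***Upper Bound.*** Suppose that Assumptions 2.1 and 2.2 hold.

**(a)** Let $h$ be $L_h$-Lipschitz, $0<\epsilon<L_h\bar\mu$, and $\underline\mu=\epsilon/L_h$, so that no $\mu\le\underline\mu$ is regular. Then
$$\mathbb E\,\mathcal C_\epsilon\le B\triangleq1+C\,\frac{\sqrt{s(\alpha^2+\bar\mu M)}}{\sigma}\,\ln\frac{L_h\bar\mu}{\epsilon}.$$

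**(b)** Let $f=\frac\lambda2\|\cdot\|^2$ and $\epsilon=0$, with $h$ not necessarily Lipschitz. Then
$$\mathbb E\,\mathcal C_0\le B\triangleq C\,\frac{\sqrt{s(\alpha^2+\lambda\bar\mu)}}{\sigma}\,\ln\frac{2\lambda\bar\mu+s\alpha^2}{\lambda\underline\mu}.$$

**(c)** In either case, the labels of Algorithm 1 are almost surely correct. In expectation, it makes at most $\ln(\bar\mu/\underline\mu)+2+dB$ evaluations and leaves at most $B$ unsettled cells. Each such cell has logarithmic length at most $2^{-d}$.

**Theorem 4.3.** (Proof in Appendix C.3) ***Matching Lower Bound.*** Let $s\ge1$, $n=4s$, $f=\frac12\|\cdot\|^2$, $b=0$ and $\bar\mu=1$. In both parts below, the columns of $\bar A$ have norm at most 1.

**(a)** For every $\sigma\le1/(1280\sqrt s)$, there are $\bar A\in\mathbb R^{2\times n}$ and a Lipschitz polyhedral loss $h$ such that $\mathbb E\,\mathcal C_0\ge c_*\sqrt s/\sigma$ on $[\frac12,1]$.

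**(b)** There is $\sigma_0(s)>0$ such that for every $\sigma\le\sigma_0(s)$, some $\bar A\in\mathbb R^{(n+2)\times n}$ has the following property. For every $\underline\mu\le\frac12$, there is a convex $h$ with $L_h\le2\underline\mu^{-1/3}$ such that
$$\mathbb E\,\mathcal C_{\underline\mu/2}\ge c_*\frac{\sqrt s}{\sigma}\ln\frac1{\underline\mu}\qquad\text{on }[\underline\mu,1].$$

**Remarks.** ***(i)*** For normalized data and $\bar\mu=1$, Theorem 4.2(a) gives $1+\mathcal O(\sqrt s\,\sigma^{-1}\ln(L_h/\epsilon))$. In Theorem 4.3(b) we have $\ln(L_h/\epsilon)\le4\ln(1/\underline\mu)$. So the dependence on $s$, $\sigma$ and $\epsilon$ is simultaneously tight.

***(ii)*** When $b=0$, replacing $h$ by $t^2h(\cdot/t)$ multiplies $L_h$ and $r$ by $t$ and preserves the path. So the losses in Theorem 4.3 can be taken 1-Lipschitz. In particular, no threshold depending only on $A,f,s,L_h$ guarantees that the support has stopped changing.

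***(iii)*** If $h$ is the indicator of $\{0\}$, Theorem 4.2(b) bounds the path of best subset selection in its ridge parameter. This estimator is studied by Mazumder et al. (2023).

## 5. Application to Gaussian Regression

In the Gaussian experiments of Yuan (2024), the observations depend on the design through a planted signal. Assumption 2.2 covers this case.

**Corollary 5.1.** Let $A$ be standard Gaussian with $n\ge4s$. Let $b=Ax^\natural+\varsigma\xi$, where $x^\natural$ is fixed, $\varsigma>0$, and $\xi$ is an independent standard Gaussian vector. Let $f=\frac\lambda2\|\cdot\|^2$ and $\lambda\bar\mu\le m$. Then for every proper closed convex $h$,
$$\mathbb E\,\mathcal C_0\le C\sqrt{s\,(m+\ln n)\Big(1+\frac{\|x^\natural\|^2}{\varsigma^2}\Big)}\ \ln\frac{4s(m+\ln n)}{\lambda\underline\mu}.$$

*Proof.* Put $\sigma^2=\varsigma^2/(\varsigma^2+\|x^\natural\|^2)$. Given $b$, the rows of $A$ are independent Gaussian vectors with covariance $I-x^\natural x^{\natural\mathsf T}/(\varsigma^2+\|x^\natural\|^2)\succeq\sigma^2I$. So $(A,b)$ has the law of $(\bar A+\sigma G,b)$ with $G$ independent of $(\bar A,b)$. Apply Theorem 4.2(b) with $\alpha^2\le2m+4\ln n$. ∎

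## 6. Conclusions

The smoothing path can visit every support during one halving of $\mu$. After a small Gaussian perturbation of a normalized design, its worst-case expected length is of order $\sqrt s\,\sigma^{-1}\ln(L_h/\epsilon)$, whatever the dimensions. These results concern global minimizers, so they do not bound the number of steps of a local method. The matching lower bound uses a loss adapted to $\sigma$. Whether a fixed loss such as $\|\cdot\|_1$ admits a smaller power of $1/\sigma$ remains open.

# Appendix

Appendix A proves two Gaussian estimates. Appendices B and C prove the results of Sections 3 and 4.

We use the following standard facts (Bauschke & Combettes, 2011). The envelope is differentiable, with $h_\mu(u)=\max_p\langle p,u\rangle-h^*(p)-\frac\mu2\|p\|^2$, and the maximizer is $\nabla h_\mu(u)$. This gradient is $\mu$-cocoercive. Its norm is nonincreasing in $\mu$, and it vanishes exactly at the minimizers of $h$. Finally, $z^S=\mu\nabla h_\mu(Ax^S-b)$.

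## A. Some Useful Lemmas

In this appendix, $a\sim\mathcal N(\bar a,\sigma^2I_m)$, $\beta>0$, and $\bar Q\ge\mathbb E\|a\|^2+\beta$.

**Lemma A.1.** For every unit vector $u$, every $c\in\mathbb R$ and every $\kappa>0$,
$$\mathbb P\big[(\langle a,u\rangle+c)^2\le\kappa(\|a\|^2+\beta)\big]\le10\sqrt{\kappa\bar Q}/\sigma.$$

*Proof.* Write $a=a'+\sigma\xi u$, with $\xi\sim\mathcal N(0,1)$ independent of $a'$. Put $R=\sqrt{\|a'\|^2+\beta}/\sigma$ and $\eta=\sqrt\kappa(1+R)$. The event implies $|\xi+c'|\le\eta(1+|\xi|)$ for a constant $c'$.

Given $a'$, this inequality has probability at most $5\eta$. The claim is trivial if $\eta>\frac12$. Otherwise, let $\xi_0$ be a solution of least modulus. Every solution satisfies $|\xi-\xi_0|\le\eta(2+2|\xi_0|+|\xi-\xi_0|)$, so $|\xi-\xi_0|\le4\eta(1+|\xi_0|)$. The probability is thus at most $8\eta(1+|\xi_0|)e^{-\xi_0^2/2}/\sqrt{2\pi}\le5\eta$.

Finally, $\mathbb E(1+R)\le2\sqrt{\bar Q}/\sigma$. ∎

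The next lemma is the main estimate. It compares a boundary layer with the volume beyond it, as in the Gaussian perimeter bounds of Ball (1993) and Nazarov (2003). Here the sets are not convex, and the boundary moves at a variable speed.

**Lemma A.2.** Let $D\ge1$, and let $\mathcal U$ be a nonempty compact set of pairs $(w,c)\in\mathbb R^m\times\mathbb R$ with $\|w\|^2\le D$. For $\delta\ge0$, put $\gamma=e^{-\delta}$ and
$$N_\delta(a)=\max_{(w,c)\in\mathcal U}\frac{|\langle a,w\rangle+\gamma c|}{\sqrt{\gamma+(1-\gamma)\|w\|^2}},\qquad Q_\delta(a)=\|a\|^2+\gamma\beta,\qquad\Omega_\delta=\{N_\delta^2>Q_\delta\}.$$
Then
$$\mathbb P[\Omega_0\setminus\Omega_\delta]\le\delta\,\mathbb E\Big[\mathbf 1_{\Omega_0}\Big(11D+\frac{3Q_0+2\bar Q}{\sigma^2}\Big)\Big].$$

*Proof.* We drop the subscript $\delta$, put $\rho=N/\sqrt Q$, and take gradients in $a$. The function $N$ is convex and $\sqrt D$-Lipschitz in $a$, and it is locally Lipschitz in $(\delta,a)$. Almost everywhere,
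$$\sqrt Q\,\nabla\rho=\nabla N-\rho\,a/\sqrt Q.$$

**(a) The speed of the boundary.** First consider a single pair $(w,c)$. Put $\ell=\langle a,w\rangle+\gamma c$ and $E=\gamma+(1-\gamma)\|w\|^2$. Then
$$\partial_\delta\ell=\langle a,w\rangle-\ell,\qquad \partial_\delta E=\|w\|^2-E,\qquad \partial_\delta Q=\|a\|^2-Q.$$
Since $\rho^2=\ell^2/(EQ)$ and $\nabla N=\mathrm{sign}(\ell)\,w/\sqrt E$, we obtain for $\ell\ne0$

$$\partial_\delta\rho^2=\frac{2\ell\langle a,w\rangle}{EQ}-\rho^2\frac{\|w\|^2}{E}-\rho^2\frac{\|a\|^2}{Q}=-Q\|\nabla\rho\|^2-(\rho^2-1)\|\nabla N\|^2. \tag{4}$$

Thus the ratio for each pair is nonincreasing while it is at least 1, so the sets $\Omega_\delta$ decrease. Wherever the maximum over $\mathcal U$ is differentiable, its derivatives are those of an active pair. Hence the two ends of (4) agree almost everywhere on $\{\rho>0\}$ for the full family.

Fix $\eta\in(0,\frac12]$. On the layer $\{1<\rho<1+\eta\}$, it follows that

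$$-\partial_\delta\rho\le\tfrac12Q\|\nabla\rho\|^2+\eta D. \tag{5}$$

**(b) Integration by parts.** Fix $\delta$ and let $X=Q\nabla\rho=\sqrt Q\,\nabla N-\rho a$. The Laplacian of the convex function $N$ is a nonnegative measure. So, in the sense of distributions,
$$\mathrm{div}X=\sqrt Q\ \mathrm{div}\nabla N+\rho\|a\|^2/Q-m\rho\ge-m\rho.$$
Let $\chi$ be the tent function that vanishes outside $(1,2)$ and equals 1 at $1+\eta$. Testing against $\chi(\rho)$ times the Gaussian density gives
$$\mathbb E\big[\chi'(\rho)\,Q\|\nabla\rho\|^2\big]\le\mathbb E\big[\chi(\rho)\big(m\rho+\sigma^{-2}\langle X,a-\bar a\rangle\big)\big].$$

On $Z\triangleq\{1<\rho<2\}\subseteq\Omega_0$ we have three bounds:

- $Q\|\nabla\rho\|^2\le(\sqrt D+2)^2\le9D$.
- $\langle\nabla N(a),a-\bar a\rangle\le N(a)+N(\bar a)$, because the active affine function is at least $-N(\bar a)$ at $\bar a$.
- $-\rho\langle a,a-\bar a\rangle\le\frac12\|\bar a\|^2$.

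Also $\chi'\ge-2$ and $2m\sigma^2+\frac12\|\bar a\|^2\le2\bar Q$. Therefore
$$I\triangleq\frac1\eta\,\mathbb E\big[Q\|\nabla\rho\|^2\mathbf 1_{\{1<\rho<1+\eta\}}\big]\le\Big(18D+\frac{2\bar Q}{\sigma^2}\Big)\mathbb P[\Omega_0]+\frac{Y}{\sigma^2},$$
where $Y\triangleq\mathbb E[\mathbf 1_Z\sqrt Q\,(N(a)+N(\bar a))]$.

**(c) The term $Y$.** We distinguish two cases.

*Case 1:* $N(\bar a)\le2\sqrt{\bar Q}$. On $Z$, the integrand is at most $2Q+2\sqrt{Q\bar Q}\le3Q+\bar Q$.

*Case 2:* $N(\bar a)>2\sqrt{\bar Q}$. Take $w_0\in\partial N(\bar a)$ and put $\xi=\langle w_0,a-\bar a\rangle$. This is a centered Gaussian variable with variance at most $\sigma^2D$, and $N(a)\ge N(\bar a)+\xi$. Hence
$$\mathbb P[\Omega_0]\ge\mathbb P[\xi\ge0]-\mathbb P[Q>4\bar Q]\ge\tfrac14.$$
On $Z$ we have $N(\bar a)\le2\sqrt Q+|\xi|$, so the integrand is at most $4Q+\sqrt Q|\xi|\le5Q+\xi^2/4$. Moreover, $\mathbb E\xi^2/4\le\sigma^2D\,\mathbb P[\Omega_0]$.

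In both cases,

$$I\le\mathbb E\big[\mathbf 1_{\Omega_0}\big(19D+(5Q_0+3\bar Q)/\sigma^2\big)\big]. \tag{6}$$

**(d) Conclusion.** The function $\delta\mapsto\mathbb E\min\{1,(\rho-1)_+/\eta\}$ is absolutely continuous. By (5), it decreases at rate at most $\frac12I+D\,\mathbb P[\Omega_0]$. Insert (6), integrate over $[0,\delta]$, and let $\eta\to0$. ∎

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

**(a)** Put $t=\frac12(\frac1\nu-\frac1\mu)>0$, and let $(x,y)$ be the chosen minimizer at $\nu$. Then

$$v(\mu)+t\,r(\nu)^2\overset{①}{\le}\mathcal J(x,y;\mu)+t\,r(\nu)^2=v(\nu)\overset{②}{\le}v(\mu)+t\,r(\mu)^2, \tag{7}$$

where step ① uses the definition of $v(\mu)$, and step ② evaluates $\mathcal J(\cdot,\cdot;\nu)$ at the minimizer for $\mu$. Both claims follow.

**(b)** By (a), condition (3) forces $\Delta(\mu)>0$. Let $S$ be any minimizing set at $\nu\in[\mu',\mu)$. Its violation is at least $r(\mu')$. So (7) and (3) give
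$$\psi_S(\mu)\le v(\mu)+t\big(r(\mu)^2-r(\mu')^2\big)<v(\mu)+\Delta(\mu).$$
Hence $S=S(\mu)$. ∎

### B.2. Proof of Lemma 3.2

**(a)** The envelope of an $L_h$-Lipschitz function has gradients of norm at most $L_h$.

**(b)** Fix $S$ and $\mu$. Put $x=x^S$, $p=z^S/\mu$, $p_0=\nabla h_\mu(-b)$ and $t=\|A_S\|^2/(\lambda\mu)$. Optimality gives $\lambda x_S=-A_S^{\mathsf T}p$, so
$$\|p-p_0\|\le\|Ax\|/\mu\le t\|p\|.$$
Cocoercivity gives
$$\mu\|p-p_0\|^2\le\langle p-p_0,Ax\rangle=-\lambda\|x\|^2-\langle A_S^{\mathsf T}p_0,x_S\rangle\le\|A_S\|^2\|p_0\|^2/(4\lambda).$$
Together these show $\|p_0\|/(2+t)\le\|p\|\le(2+t)\|p_0\|$.

If $-b$ minimizes $h$, then $p_0=0$ and $r\equiv0$. Otherwise, $\|p_0\|$ is positive and nonincreasing in $\mu$. Apply the upper bound at $\bar\mu$ and the lower bound at $\underline\mu$, and use $\|A_S\|^2\le s\max_i\|a_i\|^2$. ∎

### B.3. Proof of Theorem 3.3

The bound is affine in $\alpha^2$, so we may condition on $(\bar A,b)$ and average at the end. Put $\beta=\mu M$, $\bar Q=\alpha^2+\beta$ and $\Gamma=\Gamma_\mu$. Define
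$$W_i\triangleq\min_{|S|=s,\ i\notin S}\psi_S(\mu),$$
which does not depend on $a_i$.

**Step 1: a spare coordinate is always useful.** Let $|T|=s-1$ and $i\notin T$. Define
$$\kappa_{T,i}\triangleq\max_{j\notin T\cup\{i\}}\frac{\big(\langle a_j,z^T\rangle+\mu\,\partial_jf(x^T)\big)^2}{\|z^T\|^2(\|a_j\|^2+\beta)},$$
with $\kappa_{T,i}=\infty$ if $z^T=0$, and with the convention $\infty\cdot0=0$. Minimizing the quadratic majorant of $\mathcal J$ along the best coordinate $j$ gives

$$2\mu(\psi_T(\mu)-W_i)\ge\kappa_{T,i}\|z^T\|^2. \tag{8}$$

Let $D_i\triangleq1+\max_T1/\kappa_{T,i}$, which does not depend on $a_i$. Consider any pair with $\mathrm{supp}(x)\subseteq T$ and residual $z=Ax-b-y$. Then

$$2\mu\big(\mathcal J(x,y;\mu)-W_i\big)\overset{①}{\ge}\|z-z^T\|^2+\kappa_{T,i}\|z^T\|^2\overset{②}{\ge}\|z\|^2/D_i. \tag{9}$$

Step ① uses (8) and the optimality of $(x^T,y^T)$ for a convex function plus $\frac1{2\mu}\|z\|^2$. Step ② uses the triangle and Cauchy–Schwarz inequalities.

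The $n-s$ columns in the definition of $\kappa_{T,i}$ are independent of each other and of $(x^T,z^T)$. The number of pairs $(T,i)$ is $s\binom ns\le2^{n+s}\le4^{n-s}$. Lemma A.1 and a union bound give
$$\mathbb P\big[\max_iD_i>1+t\big]\le(1600\,\Gamma/t)^{(n-s)/2}.$$
Since $n-s\ge3$, integration yields

$$\mathbb E\max_iD_i\le1+4800\,\Gamma. \tag{10}$$

**Step 2: proof of (a).** Suppose that a minimizer $(x,y)$ has residual $z\ne0$. If $\|x\|_0<s$, it equals $(x^T,y^T)$ for some $T$ of size $s-1$. This contradicts (8), because almost surely all $\kappa_{T,i}$ are positive. Hence $\|x\|_0=s$.

Now fix $i$ and all columns except $a_i$. Suppose that $v(\mu)=W_i$ and that some minimizer has $x_i\ne0$ and $z\ne0$. Consider the open ball with center $a_i-z/x_i$ and radius $\|z\|/|x_i|$. It has $a_i$ on its boundary, and moving the column into it makes $v(\mu)<W_i$. So $a_i$ belongs to the set $\{v(\mu)=W_i\}$ but is not a density point of it. By the Lebesgue density theorem, this has probability zero.

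Thus, almost surely, $W_i>v(\mu)$ for every $i\in\mathrm{supp}(x)$. This means that $\Delta(\mu)>0$.

**Step 3: the region where a column is preferred.** Fix $i$ and all other columns, with $D_i<\infty$. Write $a=a_i$ and $W=W_i$.

Consider any pair $(x,y)$ with $h(y)<\infty$ and at most $s-1$ nonzero entries of $x$ outside $i$. Let $x^\circ$ be $x$ with its $i$-th entry set to zero, and put $z=Ax^\circ-b-y$. Restricted smoothness at $x$ gives numbers $c_0,c_1$, independent of $a$, such that for all $\nu>0$ and $t\in\mathbb R$,
$$\mathcal J(x^\circ+te_i,y;\nu)\le c_0+c_1t+\tfrac M2t^2+\tfrac1{2\nu}\|z+ta\|^2.$$
Equality holds at $t=x_i$.

Let $\nu=\gamma\mu$ with $0<\gamma\le1$. Every set omitting $i$ has $\psi_S(\nu)\ge\psi_S(\mu)\ge W$. Hence $v(\nu)<W$ if and only if one of these majorants has minimum below $W$. Explicitly, this says that for some pair,

$$(\langle a,z\rangle+\gamma\mu c_1)^2>(\|a\|^2+\gamma\beta)\big(\gamma E_0+(1-\gamma)\|z\|^2\big), \tag{11}$$

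where $E_0\triangleq\|z\|^2+2\mu(c_0-W)$. Evaluating the majorant at $t=0$ and using (9) gives $E_0\ge\|z\|^2/D_i$.

We now bound the probability of $\mathcal E_i\triangleq\{v(\mu)<W\le v(e^{-\delta}\mu)\}$. A pair with $E_0=0$ has $z=0$, and (11) then reads $c_1\ne0$. So such a pair either makes $\mathcal E_i$ empty or can be discarded.

For the remaining pairs, put $w=z/\sqrt{E_0}$ and $c=\mu c_1/\sqrt{E_0}$, so that $\|w\|^2\le D_i$. If no pair remains, then (11) never holds. If $c$ is unbounded, then for every $a$ and $\gamma$ it holds for some pair. In both cases $\mathcal E_i$ is empty.

Otherwise, let $\mathcal U$ be the closure of the set of all such $(w,c)$. By (11), the sets of Lemma A.2 are $\Omega_\delta=\{v(e^{-\delta}\mu)<W\}$, and $\mathcal E_i=\Omega_0\setminus\Omega_\delta$. Apply that lemma and average over the other columns:

$$\mathbb P[\mathcal E_i]\le\delta\,\mathbb E\Big[\mathbf 1_{\{v(\mu)<W_i\}}\Big(11D_i+\frac{3(\|a_i\|^2+\beta)+2\bar Q}{\sigma^2}\Big)\Big]. \tag{12}$$

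**Step 4: proof of (b).** We have $\Delta(\mu)=\min_{i\in S(\mu)}W_i-v(\mu)$. So the event in (b) implies some $\mathcal E_i$. The inequality $v(\mu)<W_i$ forces $i\in S(\mu)$, and therefore holds for at most $s$ indices. Summing (12) gives
$$\sum_i\mathbb P[\mathcal E_i]\le\delta s\big(11\,\mathbb E\max_iD_i+5\Gamma\big).$$
By (10), this is at most $C_0s\Gamma\delta$. ∎

## C. Proofs for Section 4

### C.1. Proof of Theorem 4.1

We use the standard device of distinct subset sums. Put
$$q_i=1+\tfrac2s+2^{i-n}\le4,\qquad a_i=\big(\tfrac12,\tfrac{q_i}8\big)^{\mathsf T},\qquad b=\big(\tfrac14,\tfrac1{16}\big)^{\mathsf T}.$$
For $|S|=s$ and $\mu\ge\frac12$, let $H=\mu I+A_SA_S^{\mathsf T}$. By duality, $\psi_S(\mu)$ is the maximum of $-\langle b,p\rangle-\frac12p^{\mathsf T}Hp$ over the dual unit ball of $h$. The unconstrained maximizer has norm at most $2\|b\|<1/\sqrt2$, so it lies in that ball. Hence
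$$2\psi_S(\mu)=b^{\mathsf T}H^{-1}b=\frac{b_1^2}{H_{11}}+\frac{(b_2-b_1H_{12}/H_{11})^2}{H_{22}-H_{12}^2/H_{11}}.$$

Here $H_{11}=\mu+s/4$ does not depend on $S$, and $H_{12}=\frac1{16}\sum_{i\in S}q_i$. The last term is nonnegative. It vanishes exactly when $\sum_{i\in S}q_i=4\mu+s$, that is, when
$$\mu=\tfrac12+\tfrac14\textstyle\sum_{i\in S}2^{i-n}.$$
These values lie in $(\frac12,1)$ and are distinct for distinct $S$. ∎

### C.2. Proof of Theorem 4.2

An unsettled cell contains either a steep drop in the violation or a near tie. We balance the two counts. A similar balance between edge lengths and angles is used in the smoothed analysis of the simplex method (Bach & Huiberts, 2025).

Put $\mathcal L=\ln(\bar\mu/\underline\mu)$, $K=C_0s\Gamma_{\bar\mu}$ and $\tau=K^{-1/2}$. We may assume that $C_0\ge4$, so $\tau\le\frac12$. Consider the full grid at any depth, whose cells have logarithmic length $\eta\le1$. Almost surely, the conclusion of Theorem 3.3(a) holds at every grid point of every depth. So Lemma 3.1(b) applies to all cells, and the labels of Algorithm 1 are correct.

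Call an unsettled cell $[\mu',\mu]$ *steep* if $r(\mu)^2>(1+\tau)r(\mu')^2$.

**Steep cells.** The violation is monotone, and $\ln(1+\tau)\ge\tau/2$. In case (a), every steep cell has $\epsilon<r(\mu)\le L_h\bar\mu$. So there are at most $1+4\mathcal L/\tau$ of them.

In case (b), there are none if $r\equiv0$. Otherwise there are at most $\frac4\tau\ln(r(\bar\mu)/r(\underline\mu))$. By Lemma 3.2(b) and Jensen's inequality, their expected number is at most
$$\frac{12}\tau\ln\frac{2\lambda\bar\mu+s\alpha^2}{\lambda\underline\mu}.$$

**Other unsettled cells.** For such a cell, $r(\mu)>0$ and hence $\Delta(\mu)>0$. Define $\nu\in(\mu',\mu)$ by $\frac1\nu-\frac1\mu=\tau(\frac1{\mu'}-\frac1\mu)$. Then
$$\Delta(\mu)\overset{①}{\le}\tfrac12\big(\tfrac1\nu-\tfrac1\mu\big)r(\mu')^2\overset{②}{\le}v(\nu)-v(\mu).$$
Step ① uses the failure of (3) and the fact that the cell is not steep. Step ② uses Lemma 3.1(a).

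Moreover, $\ln(\mu/\nu)\le\tau(e^\eta-1)\le2\tau\eta$. By Theorem 3.3(b), a given cell is of this kind with probability at most $2K\tau\eta$. There are $\mathcal L/\eta$ cells, so their expected number is at most $2K\tau\mathcal L$.

**Conclusion.** Since $1/\tau=K\tau=\sqrt K$, the expected number of unsettled cells is at most $B$ at every depth. Each split costs one evaluation, which proves (c).

Now let $\nu_0<\dots<\nu_k$ be as in Definition 2.3. By continuity, $S(\nu_j)$ remains the unique minimizing set near $\nu_j$. Every sufficiently fine grid therefore contains points $\nu_0'<\dots<\nu_k'$ with $\nu_j'\ge\nu_j$ and $S(\nu_j')=S(\nu_j)$. On $[\nu_0',\nu_k']$ we have $r>\epsilon$. By Lemma 3.1(b), each interval $[\nu_{j-1}',\nu_j']$ contains an unsettled cell.

So $\mathcal C_\epsilon$ is at most the lower limit of the number of unsettled cells as the depth grows. Fatou's lemma gives (a) and (b). ∎

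### C.3. Proof of Theorem 4.3

We construct a loss whose dual solution zigzags as $\mu$ decreases. Each swing forces at least $s/2$ changes.

**Step 1: the instance.** Put $\eta=16\sigma\sqrt s$ and $\tau=128\sigma\sqrt s$, and assume that $\tau\le\frac1{10}$. Let
$$k_*=\Big\lfloor\frac{\ln(1/\underline\mu)}{3\tau}\Big\rfloor\ge\frac{\ln(1/\underline\mu)}{6\tau}.$$
For $0\le k\le k_*$, define
$$t_k=e^{k\tau},\qquad\mu_k=t_k^{-3}\in[\underline\mu,1],\qquad p_k=t_k\big(1,(-1)^k\eta\big)^{\mathsf T}.$$
Let $h'(y)=\max_k\{\langle p_k,y\rangle-1/t_k\}$ on $\mathbb R^2$. Its conjugate has domain $P=\mathrm{conv}\{p_k\}$.

Let $\pi_i=1$ for $i\le2s$ and $\pi_i=-1$ otherwise. Let $A'$ be the perturbation of the $2\times n$ matrix with columns $(8\sigma,\pi_i/(2\sqrt s))^{\mathsf T}$. For $u\in[-1,1]$, we have $A'^{\mathsf T}(1,u\eta)^{\mathsf T}=\sigma g(u)$, where
$$g_i(u)=8+8\pi_iu+G_{1i}+u\eta\,G_{2i}.$$
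Put $\xi_i=|G_{1i}|+|G_{2i}|$. By Markov's inequality, the event $\mathcal E=\{\sum_i\xi_i^2\le32s\}$ has probability at least $\frac12$. We work on $\mathcal E$, where $\|g(\pm1)\|^2\le800s$.

**Step 2: one swing visits many sets.** The *top set* at $u$ consists of the indices of the $s$ largest values $|g_i(u)|$.

At most $s/2$ indices have $\xi_i\ge8$. For $u=\pm1$, each other index has $|g_i(u)|>8$ if $\pi_i=u$, and $|g_i(u)|<8$ otherwise. So both top sets at $u=\pm1$ contain only values above 8, and they share at most $s/2$ indices.

Almost surely, ties $|g_i(u)|=|g_j(u)|$ occur at finitely many $u$, never at $\pm1$, and for one pair at a time. To see the last claim, condition on everything except $G_{1l}$, for an index $l$ in only one of two given pairs. Each tie thus exchanges at most one index.

Consequently, there are points $u_0<\dots<u_J$ without ties, with $J\ge s/2$, whose consecutive top sets $S_0,\dots,S_J$ differ. The same argument applies when $\eta$ is replaced by 0 in the formula for $g$.

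**Step 3: the dual solution swings $k_*$ times.** Let $\Lambda=\Lambda(\mu)\ge1/(4\mu)$ be continuous. Let $p(\mu)$ minimize
$$h'^*(p)+\frac\mu2\|p\|^2+\frac1{2\Lambda}\max_{|S|=s}\|A_S'^{\mathsf T}p\|^2.$$
This function is strongly convex and continuous on the compact set $P$, so $p(\mu)$ is continuous. Write $p(\mu)=t(\mu)(1,u(\mu)\eta)^{\mathsf T}$, where $u(\mu)\in[-1,1]$ is continuous.

We claim that $p(\mu_k)=p_k$. Let $q=A_S'A_S'^{\mathsf T}p_k/\Lambda$ for a set $S$ attaining the maximum at $p_k$. It suffices to show that the $k$-th piece of $h'$ is active at $-\mu_kp_k-q$. For $l\ne k$ and $\theta=t_l/t_k$,
$$t_k\Big(\frac1{t_l}-\frac1{t_k}+\langle p_l-p_k,\mu_kp_k+q\rangle\Big)\overset{①}{\ge}\frac{(\theta-1)^2}\theta-(1+\theta)\big(\eta^2+3200s\sigma^2\big)\overset{②}{\ge}0.$$
Step ① uses $\mu_kt_k^3=1$, $1/\Lambda\le4\mu_k$ and $\|g(\pm1)\|^2\le800s$. For step ②, the function $(\theta-1)^2/(\theta(1+\theta))$ decreases on $(0,1)$ and increases on $(1,\infty)$. At $\theta=e^{\pm\tau}$, it is at least $\tau^2/4=4096s\sigma^2$, while $\eta^2+3200s\sigma^2=3456s\sigma^2$.

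This proves the claim, so $u(\mu_k)=(-1)^k$. By continuity, $u(\mu)$ visits $u_0,\dots,u_J$ in order or in reverse order on each interval $[\mu_{k+1},\mu_k]$.

**Step 4: the top sets are optimal.** This is a robust form of the exactness criterion of Pilanci et al. (2015). Let $0\le\upsilon\le\frac12$, and let $\mathcal Q$ be a quadratic form with
$$(1-\upsilon)\Lambda\|x\|^2\le\mathcal Q(x)\le(1+\upsilon)\Lambda\|x\|^2.$$
Suppose that

$$(1-\upsilon)^2\|g_{S_j}(u_j)\|^2>\|g_S(u_j)\|^2\quad\text{for all }j\text{ and all }S\ne S_j\text{ of size }s. \tag{13}$$

Fix $\mu$ with $u(\mu)=u_j$, and write $p=p(\mu)$. Let $x^\circ$ equal $-A'^{\mathsf T}p/\Lambda$ on $S_j$ and zero elsewhere. By (13), the maximum in Step 3 is attained only at $S_j$. The optimality condition for $p$ therefore reads $p=\nabla h'_\mu(A'x^\circ)$. So there is a constant $\omega$ with
$$h'_\mu(A'x)\ge\omega+\langle A'^{\mathsf T}p,x\rangle\quad\text{for all }x,$$
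and equality holds at $x^\circ$.

Consider the objective $\frac12\mathcal Q(x)+h'_\mu(A'x)$. Its value at $x^\circ$ is at most
$$\omega-\frac{1-\upsilon}{2\Lambda}\|A_{S_j}'^{\mathsf T}p\|^2.$$
Its minimum over vectors supported in $S$ is at least
$$\omega-\frac{\|A_S'^{\mathsf T}p\|^2}{2(1-\upsilon)\Lambda}.$$
By (13), $S_j$ is the unique minimizing set. Hence this objective has at least

$$k_*J\ge\frac{\sqrt s}{1536\,\sigma}\ln\frac1{\underline\mu} \tag{14}$$

changes. Every point of $P$ has norm at least 1, so $r(\mu)\ge\mu$ in both constructions below. All counted points are therefore regular.

**Step 5: proof of (a).** Take $A=A'$, $h=h'$ and $\underline\mu=\frac12$, with $\Lambda=1$, $\mathcal Q=\|\cdot\|^2$ and $\upsilon=0$. Condition (13) holds because there are no ties at the points $u_j$. So (14) holds with probability at least $\frac12$.

**Step 6: proof of (b).** Append the rows $A''=\frac12I_n+\sigma G''$ to $A'$, and put
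$$h(y',y'')=h'(y')+t_{k_*}\|y''\|.$$
The columns of $\bar A$ have norm at most 1, and $L_h\le2t_{k_*}\le2\underline\mu^{-1/3}$. Take
$$\mathcal Q(x)=\|x\|^2+\tfrac1\mu\|A''x\|^2,\qquad\Lambda=1+\tfrac1{4\mu},\qquad\upsilon=\|4A''^{\mathsf T}A''-I\|.$$

Choose $u_j$ and $S_j$ from the version of Step 2 with $\eta=0$. For fixed $G$, both $\eta$ and $\upsilon$ tend to zero with $\sigma$. So (13) and $\upsilon\le\frac12$ hold for all sufficiently small $\sigma$. Neither condition involves $\underline\mu$. Hence, for $\sigma\le\sigma_0(s)$, they hold together with $\mathcal E$ with probability at least $\frac14$.

It remains to identify the objective of Step 4 with that of (2). Let $x$ minimize the former over any set $S$. Then $\mathcal Q(x)=-\langle A'^{\mathsf T}p,x\rangle$ for some $p\in P$, and
$$\|A'^{\mathsf T}p\|\le t_{k_*}\sigma\sqrt{800s}\le t_{k_*}\tau/4.$$
Since $\mathcal Q(x)\ge\|x\|^2/(8\mu)$ and $\|A''\|\le1$, it follows that $\|A''x\|\le2\mu t_{k_*}\tau<\mu t_{k_*}$.

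In that region, the envelope of $t_{k_*}\|\cdot\|$ equals $\|\cdot\|^2/(2\mu)$. The two convex objectives therefore agree near $x$, so they have the same minimum over $S$. Thus (14) applies to (2) with probability at least $\frac14$. ∎
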